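\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{cond}{Condition}

\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\avg}{\overline{\mathbf{Pr}}_h}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tgt}{D_{\alpha^*}}

\title{The Sampling-and-Learning Bound:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling-and-learning (SAL) framework of Yu and Qian describes evolutionary algorithms in statistical terms. Its main result is a query complexity bound in two parts: a bound for all SAL algorithms in terms of their success probabilities, and an estimate of those probabilities for \emph{sampling-and-classification} (SAC) algorithms. This paper gives a short proof of each part. The first follows in full from one application of Markov's inequality. The second reduces to integrating one function over two sets. As printed, the second part is false, so we prove a corrected form for general SAC algorithms. Our argument also gives the printed formula whenever the two estimates behind its original proof hold. It does so as well under uniform local sampling with balancing parameter $\lambda\le\frac12$, the setting of the original case studies. Counterexamples show that neither restriction in this setting can be dropped.
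\end{abstract}

\section{Introduction}

Many derivative-free optimization methods alternate between drawing solutions and fitting a model of where the good ones lie. Yu and Qian \cite{yq} formalized this cycle as the SAL framework. Their Theorem 1 bounds the number of queries through the probability that a learnt model yields a good solution. Their Theorem 2 bounds that probability when the model is a classifier. Together these form the general bound for SAC algorithms, which is the subject of this paper.

The analysis has since been developed in several directions. Yu, Qian and Hu \cite{yqh} introduced the error-target dependence and the shrinking rate, and Hu, Qian and Yu \cite{hqy} treated sequential sampling. Han et al.\ \cite{han} observed that the resulting bounds can degenerate, and assumed instead a lower bound on the overlap between hypothesis and target. Hashimoto, Yadlowsky and Duchi \cite{hyd} analyzed a different algorithm based on multiplicative weights. These works add assumptions or change the algorithm. For the general bound itself, we know of no proof simpler than the one in \cite{yq}.

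That proof expands the failure probability into binomial sums, treating the samples as independent. It then estimates the numerator and denominator of the success probability separately, using inclusion--exclusion and a triangle inequality. In this work, the expansion is replaced by a one-step inequality that allows adaptive sampling. The set calculations are replaced by a two-line lemma with a stronger conclusion. We use no result of \cite{yq}. We also prove the generalization bound that is quoted there, so that only Sauer's lemma and Pinsker's inequality are imported.

One limitation is unavoidable: \emph{Theorem 2 of \cite{yq} does not hold as printed}. Its proof uses Pinsker's inequality twice in a multiplicative form that is invalid. We prove the corrected theorem, recover the printed one wherever those two steps are true, and recover it with no such assumption for uniform local sampling with $\lambda\le\frac12$.

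Section 2 presents the framework and the whole proof. Section 3 compares the corrected bound with the printed one. Section 4 concludes.

\section{The Sampling-and-Learning Framework}

Let $f$ be a continuous function on a compact set $X\subseteq\mathbb R^n$, with volume normalized so that $|X|=1$. Write $D_\alpha=\{x\in X: f(x)\le\alpha\}$. We use $\U_D$ for the uniform distribution on $D$, $\Delta$ for symmetric difference, and $I[\cdot]$ for the indicator. As usual, the sets and suprema that occur are assumed measurable.

\begin{definition}[PAA Query Complexity \cite{yq}]
Fix $\alpha^*>0$ and $0<\delta<1$. The \emph{probable-absolute-approximate} (PAA) query complexity of an algorithm is the number of evaluations of $f$ it needs to find a point of $\tgt$ with probability at least $1-\delta$.
\end{definition}

\subsection{The General Framework}

A SAL algorithm has preset batch sizes $m_0,\dots,m_T\ge1$ and a parameter $\lambda\in[0,1]$. Batch $0$ consists of $m_0$ independent points from $\D_0=\U_X$. In iteration $t=1,\dots,T$, the algorithm uses the past to choose a hypothesis $h_t$ and a distribution $\T_{h_t}$. Given these and the past, batch $t$ consists of $m_t$ independent points from
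\[
\D_t=\lambda\T_{h_t}+(1-\lambda)\U_X .
\]
The output $\tilde x$ is the best point seen. Put
\[
\pr_u=|\tgt|,\qquad \pr_{h_t}=\T_{h_t}(\tgt),\qquad
M=\sum_{t=1}^Tm_t,\qquad \avg=\frac1M\sum_{t=1}^Tm_t\pr_{h_t}.
\]
The quantities $\pr_{h_t}$ are random, and the following statement allows for this.

\begin{theorem}\label{thm:sal}
Every SAL algorithm satisfies
\begin{equation}\label{eq:sal}
\mathbb P\Big(f(\tilde x)>\alpha^*\ \text{ and }\
M\big((1-\lambda)\pr_u+\lambda\avg\big)\ge\ln\tfrac1\delta\Big)\le\delta .
\end{equation}
In particular, suppose there are positive integers $\mu_1,\dots,\mu_T$ and numbers $p_1,\dots,p_T\ge0$ such that taking all $m_t\ge\mu_t$ guarantees all $\pr_{h_t}\ge p_t$. Let $\bar p=\sum_t\mu_tp_t/\sum_t\mu_t$. Then suitable batch sizes give PAA query complexity at most
\begin{equation}\label{eq:paa}
m_0+2\max\Big\{\frac{1}{(1-\lambda)\pr_u+\lambda\bar p}\ln\frac1\delta,\ \sum_{t=1}^T\mu_t\Big\}.
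\end{equation}
\end{theorem}

\begin{proof}
Let $q_t=\D_t(\tgt)=(1-\lambda)\pr_u+\lambda\pr_{h_t}$, let $Y_0=1$, and let
\[
Y_t=I[\text{batches $1,\dots,t$ all miss }\tgt]\cdot e^{m_1q_1+\dots+m_tq_t}.
\]
Given everything before batch $t$ is drawn, the expectation of $Y_t$ is $Y_{t-1}\big((1-q_t)e^{q_t}\big)^{m_t}\le Y_{t-1}$. Hence $\E Y_T\le1$. The event in \eqref{eq:sal} forces $Y_T\ge1/\delta$, so Markov's inequality proves \eqref{eq:sal}.

For \eqref{eq:paa}, take $m_t=c\mu_t$, where $c$ is the least positive integer for which $M$ reaches the first entry of the maximum. Then $\avg\ge\bar p$, so the second condition in \eqref{eq:sal} always holds, and $M$ is at most the sum of the two entries.
\end{proof}

Bound \eqref{eq:paa} is Theorem 1 of \cite{yq} with an explicit constant; $\mu_t$ is the sample size written there as $m_{\pr_{h_t}}$. Exponential supermartingales of this kind are classical \cite{freedman}. Conditional success probabilities have also been used to analyze differential evolution \cite{nnp}.

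\subsection{The Sampling-and-Classification Algorithms}

A SAC algorithm has preset thresholds $\alpha_1>\dots>\alpha_T$ and a class $\mathcal H$ of $\{-1,+1\}$-valued functions of VC-dimension $d$. It labels batch $t-1$ by membership in $D_{\alpha_t}$ and learns some $h_t\in\mathcal H$, with training error $\hat\epsilon_t$. The distribution $\T_{h_t}$ is any distribution on $D_{h_t}=\{x:h_t(x)=+1\}$.

We keep the conventions implicit in \cite{yq}: $\alpha_t\ge\alpha^*$, the sets $\tgt$ and $D_{h_t}$ have positive volume, and $1\le d\le 2m_{t-1}$. We quote two standard facts.
\begin{itemize}
\item \emph{Sauer's lemma} \cite{sauer,behw}. On any $N\ge d$ points, $\mathcal H$ induces at most $(eN/d)^d$ labelings.
\item \emph{Pinsker's inequality} \cite[Lemma 2.5]{tsybakov}. For distributions $P,Q$ and any event $S$, we have $|P(S)-Q(S)|\le\sqrt{D_{KL}(P\|Q)/2}$, where $D_{KL}$ is the Kullback--Leibler divergence.
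\end{itemize}

The first lemma is the key step. It estimates the success probability of uniform sampling from $D_h$ without estimating $|D_h|$.

\begin{lemma}\label{lem:center}
If $\alpha\ge\alpha^*$ and $|D_h|>0$, then
\[
\U_{D_h}(\tgt)\ge\frac{|\tgt|-|D_h\Delta D_\alpha|}{|D_\alpha|}.
\]
\end{lemma}

\begin{proof}
Let $p=\U_{D_h}(\tgt)$. The function $I[x\in\tgt]-p$ has integral $0$ over $D_h$ and integral $|\tgt|-p|D_\alpha|$ over $D_\alpha$. Its absolute value is at most $1$, so these integrals differ by at most $|D_h\Delta D_\alpha|$.
\end{proof}

The second lemma is the generalization bound of Vapnik and Chervonenkis \cite{vc}. Its proof is the standard symmetrization argument in exponential-moment form (cf.\ \cite{dl}), included for completeness. For $0<\eta<1$, put
\[
r(m)=\sqrt{\frac2m\Big(d\ln\frac{2em}{d}+\ln\frac1\eta\Big)} .
\]

\begin{lemma}\label{lem:vc}
Fix $\alpha$, and let $x_1,\dots,x_m$ be independent points from $\D$, with $2m\ge d$. With probability at least $1-\eta$, every $h\in\mathcal H$ satisfies
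\[
\D(D_h\Delta D_\alpha)\le\frac1m\sum_{i=1}^mI[x_i\in D_h\Delta D_\alpha]+r(m).
\]
\end{lemma}

\begin{proof}
Write $r=r(m)$, $g_h(x)=I[x\in D_h\Delta D_\alpha]$ and $Z=\sup_h\sum_i(\E g_h-g_h(x_i))$. Take an independent copy $(x_i')$ of the sample and independent uniform signs $\sigma_i$. By Jensen's inequality, and since swapping $x_i$ with $x_i'$ preserves the joint law,
\[
\E e^{rZ}\le\E\sup_h e^{r\sum_i\sigma_i(g_h(x_i')-g_h(x_i))}
\le\Big(\frac{2em}d\Big)^d(\cosh r)^m .
\]
For the last step, fix the $2m$ points, bound the supremum by a sum over their labelings, and apply Sauer's lemma. As $\cosh r\le e^{r^2/2}$, Markov's inequality gives $\mathbb P(Z>mr)\le(2em/d)^de^{-mr^2/2}=\eta$.
\end{proof}

To state the bound, let $e_t=\hat\epsilon_t+r(m_{t-1})$ and
\[
K_t=\sqrt{\tfrac12D_{KL}(\T_{h_t}\|\U_{D_{h_t}})},\qquad
J_t=\sqrt{\tfrac12D_{KL}(\D_t\|\U_X)},\qquad
\Phi_t=\min\Big\{\frac{e_t}{1-\lambda},\ e_t+J_{t-1}\Big\}.
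\]
The first entry of the minimum is read as $\infty$ when $\lambda=1$.

\begin{theorem}\label{thm:sac}
For every SAC algorithm and each $t$, with probability at least $1-\eta$,
\[
\pr_{h_t}\ge L_t:=\frac{|\tgt|-\Phi_t}{|D_{\alpha_t}|}-K_t .
\]
Consequently, if $\ell_t$ are numbers with $L_t\ge\ell_t$ almost surely, then
$\E\,\avg\ge\frac{1-\eta}{M}\sum_{t=1}^Tm_t\ell_t$.
\end{theorem}

\begin{proof}
Let $E_t=D_{h_t}\Delta D_{\alpha_t}$. Apply Lemma \ref{lem:vc} to batch $t-1$, conditionally on everything before it. With probability at least $1-\eta$, we get $\D_{t-1}(E_t)\le e_t$. Since $\D_{t-1}\ge(1-\lambda)\U_X$, this implies $(1-\lambda)|E_t|\le e_t$. By Pinsker's inequality it also implies $|E_t|\le e_t+J_{t-1}$. Thus $|E_t|\le\Phi_t$, and Pinsker's inequality and Lemma \ref{lem:center} give
\[
\pr_{h_t}\ge\U_{D_{h_t}}(\tgt)-K_t\ge L_t .
\]
The bound on the mean follows because $\pr_{h_t}\ge0$ always.
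\end{proof}

Both ways of passing from $\D_{t-1}$ to $\U_X$ are known. The first appears, for uniform local sampling, in Lemma 4 of \cite{yq}, and the second in \cite{yqh}. The two theorems now give the general bound for SAC algorithms.

\begin{corollary}\label{cor}
Take $\eta=\delta/(2T)$ and $\ell_t$ as in Theorem \ref{thm:sac}, and let $\bar\ell=\frac1M\sum_tm_t\max\{\ell_t,0\}$. The SAC algorithm finds a point of $\tgt$ within its $m_0+M$ queries with probability at least $1-\delta$, provided that
\[
M\ge\frac{1}{(1-\lambda)\pr_u+\lambda\bar\ell}\ln\frac2\delta .
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:sac} and a union bound, $\avg\ge\bar\ell$ except with probability $\delta/2$. Apply \eqref{eq:sal} with $\delta/2$.
\end{proof}

A bound on $\E\,\avg$ alone would not suffice here. If $\lambda=T=1$ and $\pr_{h_1}$ is $0$ or $1$ with equal probability, batch $1$ fails half the time whatever its size.

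\section{The Corrected Bound vs.\ the Printed Bound}

In our notation, Theorem 2 of \cite{yq} asserts for all SAC algorithms that
\begin{equation}\label{eq:printed}
\avg\ge\frac{1-\eta}{M}\sum_{t=1}^Tm_t\beta_t,\qquad
\beta_t=\frac{|\tgt|-2\Psi_t}{|D_{\alpha_t}|+\Psi_t}-|\tgt|\,K_t,
\end{equation}
where
\[
\Psi_t=\frac{\hat\epsilon_t+R(m_{t-1})}{1-J_{t-1}},\qquad
R(m)=\sqrt{\frac8m\Big(d\log\frac{2em}{d}+\log\frac4\eta\Big)}\ \ge\ r(m).
\]
The formula presupposes $J_{t-1}<1$; otherwise we set $\beta_t=0$. In \cite{yq} the sample size and distribution inside $\Psi_t$ carry the index $t$. We write $t-1$ because that is the batch on which $h_t$ is trained. Our counterexamples work with either index.

Both sides of \eqref{eq:printed} are random. The argument in \cite{yq} aims at the statement
\begin{equation}\label{eq:each}
\mathbb P(\pr_{h_t}\ge\beta_t)\ge1-\eta\quad\text{for each }t,
\end{equation}
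and obtains the factor $1-\eta$ by averaging, as in Theorem \ref{thm:sac}. We first give two conditions under which \eqref{eq:each} is true, and then show that it fails in general.

\subsection{Two Recovery Conditions}

\begin{cond}[Multiplicative Transfer]\label{c:mult}
For every $t$, with $E_t=D_{h_t}\Delta D_{\alpha_t}$,
\[
\pr_{h_t}\ge\U_{D_{h_t}}(\tgt)-|\tgt|\,K_t
\qquad\text{and}\qquad
(1-J_{t-1})\,|E_t|\le\D_{t-1}(E_t).
\]
\end{cond}

These are the two estimates that \cite{yq} attributes to Pinsker's inequality. They would follow if that inequality bounded differences of densities pointwise, but it only bounds differences of probabilities. Condition \ref{c:mult} thus covers every case in which the steps of the original proof are valid. The next condition can be read off from the algorithm.

\begin{cond}[Balanced Uniform Sampling]\label{c:unif}
$\T_{h_t}=\U_{D_{h_t}}$ for every $t$, and $\lambda\le\frac12$.
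\end{cond}

The case studies of \cite{yq} all choose uniform local sampling with $\lambda=\frac12$ or $\lambda=\frac13$.

\begin{proposition}\label{prop:recover}
Under either condition, \eqref{eq:each} holds.
\end{proposition}

\begin{proof}
As before, $\D_{t-1}(E_t)\le e_t$ with probability at least $1-\eta$. Work on this event, and suppose $J_{t-1}<1$, since otherwise $\beta_t=0$. Condition \ref{c:mult} gives $|E_t|\le\Psi_t$, and Condition \ref{c:unif} gives $|E_t|\le e_t/(1-\lambda)\le2\Psi_t$. In both cases Lemma \ref{lem:center} yields
\[
\U_{D_{h_t}}(\tgt)\ge\max\Big\{0,\frac{|\tgt|-2\Psi_t}{|D_{\alpha_t}|}\Big\}
\ge\frac{|\tgt|-2\Psi_t}{|D_{\alpha_t}|+\Psi_t}.
\]
Finish with the first inequality of Condition \ref{c:mult}, which is an identity under Condition \ref{c:unif}.
\end{proof}

The set calculation in \cite{yq} gives only $(|\tgt|-2|E_t|)/(|D_{\alpha_t}|+|E_t|)$. Lemma \ref{lem:center} removes the factor $2$ and the error term in the denominator. This gain is what absorbs the factor $1/(1-\lambda)\le2$ under Condition \ref{c:unif}.

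\subsection{Two Counterexamples}

Neither half of Condition \ref{c:unif} can be dropped. Both examples use $f(x)=x$ on $X=[0,1]$, a class of threshold functions (so $d=1$), a common batch size $m$, and any fixed $\eta$.

\begin{proposition}\label{prop:nonuniform}
There is a SAC algorithm with $\lambda=\frac12$ for which \eqref{eq:printed} and \eqref{eq:each} fail.
\end{proposition}

\begin{proof}
Take $T=1$, $\alpha^*=\frac14$ and $\alpha_1=\frac12$. Let the classifier return $D_{h_1}=[0,\frac12]$, and let $\T_{h_1}$ be uniform on $(\frac14,\frac12]$. Then $\pr_{h_1}=0$, $\hat\epsilon_1=0$ and $K_1=\sqrt{(\ln2)/2}$. The densities of $\D_0$ and $\D_1$ are at most $4$, so $J_0,J_1\le\sqrt{\ln2}<1$. As $m\to\infty$ we therefore have $\Psi_1\to0$ and
\[
\beta_1\to\tfrac12-\tfrac14\sqrt{(\ln2)/2}>0.35 .\qedhere
\]
\end{proof}

A variant shows that the coefficient $1$ of $K_t$ in Theorem \ref{thm:sac} cannot be replaced by a smaller constant. Let $\T_{h_1}$ spread mass $\frac12-\theta$ evenly on $[0,\frac14]$ and the rest evenly on $(\frac14,\frac12]$. Then $\pr_{h_1}=\frac12-\theta$ and $K_1=\theta+O(\theta^3)$, while the first term of $L_1$ tends to $\frac12$ as $m\to\infty$.

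\begin{proposition}\label{prop:lambda}
For every $\lambda>\frac12$, there is a SAC algorithm with $\T_{h_t}=\U_{D_{h_t}}$ for which \eqref{eq:printed} and \eqref{eq:each} fail.
\end{proposition}

\begin{proof}
Choose $T$ with $(T-1)(2\lambda-1)>1$. Let $\alpha^*=a$ be small, and take all thresholds in $(1-a^2,1)$. Let the classifier always return $D_{h_t}=(a,1]$. Then $\pr_{h_t}=K_t=0$ and $E_t=[0,a]\cup(\alpha_t,1]$.

For $t\ge1$, the density of $\D_t$ equals $1-\lambda$ on $[0,a]$ and is at most $1/(1-a)$ everywhere. Hence every $J_t$ is $O(\sqrt a)$, and
\[
\D_0(E_1)=a+O(a^2),\qquad \D_{t-1}(E_t)=(1-\lambda)a+O(a^2)\quad(t\ge2).
\]
As $m\to\infty$, we have $R(m)\to0$, and $\hat\epsilon_t\to\D_{t-1}(E_t)$ by the law of large numbers. So the bounded variable $\sum_t\beta_t$ converges, in probability and in mean, to
\[
\big((T-1)(2\lambda-1)-1\big)\,a+O(a^{3/2}).
\]
Fix $a$ so small that this limit and the limit $(2\lambda-1)a+O(a^{3/2})$ of $\beta_2$ are positive. Since every $\pr_{h_t}$ is $0$, both claims fail for large $m$.
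\end{proof}

\section{Discussions and Conclusions}

Apart from standard tools, the general bound rests on two facts. The inequality $(1-q)e^q\le1$ turns success probabilities into a query bound, however adaptively the hypotheses are chosen. The centered indicator of the target has integral zero over the learnt region, which turns classification error into a success probability.

The first fact proves Theorem 1 of \cite{yq} in full. The second proves a corrected Theorem 2 for general SAC algorithms, and the printed formula under either recovery condition. For uniform local sampling, Propositions \ref{prop:recover} and \ref{prop:lambda} show that the printed formula holds for all algorithms exactly when $\lambda\le\frac12$.

The super-polynomial acceleration in Proposition 5 of \cite{yq} also follows directly from Theorem \ref{thm:sal}, given the learner assumed there. That result takes $\alpha_t=2^{-t}$ and $T=\log_2(1/\alpha^*)$, and its one-side-error condition says that $D_{h_t}\subseteq D_{\alpha_t}$. Hence $D_{h_T}\subseteq\tgt$ and $\pr_{h_T}=1$. With $\lambda=\frac13$, with $m_0$ and the $\mu_t$ of a common size $O(n)$, and with $\bar p=1/T$, bound \eqref{eq:paa} becomes $O\big(\log\frac1{\alpha^*}(\ln\frac1\delta+n)\big)$. We make no claim about the other propositions of \cite{yq}.

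\begin{thebibliography}{99}
\bibitem{freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
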